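# A short proof of the basis theorem for smoothing spline designs

Claude

*Autonomous unpublished manuscript*

**Abstract**

The theory of optimal designs for smoothing splines of Dette, Melas and Pepelyshev rests on a particular basis for the natural splines of degree $2m-1$ with $n\ge m$ distinct knots. We prove their basis theorem in a few lines from the definition of a natural spline. Up to a constant factor, the non-polynomial basis functions are coefficients of the polynomial that interpolates a truncated power at the knots, and the theorem follows because interpolation reproduces $(t-x)^{m-1}$. The proof needs no dimension formula, moment conditions, integrals or determinant identities. For $n>m$ we also recover the determinant of the design matrix and several properties of optimal designs, correcting two formulas.

Keywords and Phrases: natural spline, smoothing spline, polynomial interpolation, $D$- and $G$-optimal designs

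AMS Subject Classification: Primary 41A15; Secondary 62K05

# 1 Introduction

Suppose that a function $g$ on $[a,b]$ is observed with noise,

$$Y_i=g(t_i)+\varepsilon_i,\qquad a\le t_1<\dots<t_n\le b, \tag{1.1}$$

and is estimated by minimizing

$$\sum_{i=1}^n (Y_i-g(t_i))^2+\lambda\int_a^b |g^{(m)}(t)|^2\,dt. \tag{1.2}$$

For $n\ge m$ and $\lambda>0$ the minimizer is a natural spline of degree $2m-1$ whose knots are the design points [see Wahba (1990) or Eubank (1999)]. To compare designs, one therefore wants a basis of the natural splines with an explicit dependence on the knots. Dette, Melas and Pepelyshev (2007), cited below as DMP, constructed one from the inverse Vandermonde matrix. This is their Theorem 3.1, on which their design theory is built. Their proof quotes the dimension of the spline space, checks that the proposed functions belong to it, and shows that their matrix of values at the knots is nonsingular. The last step uses a positive definite kernel, an integral identity from Eubank (1999), Laplace's expansion, the formula for minors of an inverse, and the Cauchy–Binet formula.

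Bases for natural splines are a classical subject. Every natural spline is uniquely a polynomial of degree less than $m$ plus a combination of truncated powers whose coefficients satisfy $m$ moment conditions [see Greville (1969)]. Solving these conditions is the usual way to obtain a basis [see Wahba (1990), Hastie, Tibshirani and Friedman (2001) for the cubic case, and Bach (2026) for a recent use with thin plate splines]. Local bases were given by Lyche and Schumaker (1973). The shortest proof of the theorem of DMP that we can assemble from this literature has four steps:

1. expand in truncated powers;
2. derive the moment conditions;
3. find the dimension of their solution space;
4. check that the coefficient vectors of DMP are independent solutions.

The proof below keeps the first step, which is classical, and replaces the other three by one polynomial identity. We drop the boundary condition on the right and apply the whole inverse Vandermonde matrix to the truncated powers. In the resulting basis, restoring the boundary condition deletes $m$ elements, and those that remain are the functions of DMP. Membership, independence and spanning are thus obtained together. The identity is a dual form of the binomial expansion behind the moment conditions. The saving is therefore large compared with the proof of DMP, and more modest compared with the classical route.

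Section 2 fixes the definitions. Section 3 proves the basis theorem and then derives the determinant of the design matrix, which DMP obtain along the way. Section 4 applies the same interpolation polynomial to optimal designs, and Section 5 gives two examples. The proof of Theorem 3.1 uses nothing that follows it. Statement numbers from DMP refer to the 2007 preprint; we have not compared it with the journal version of 2011.

# 2 Natural splines and the optimality criteria

Let $n\ge m\ge1$ and $T=\{t_1<\dots<t_n\}\subset[a,b]$. A *spline* will mean a function in $C^{2m-2}(\mathbb R)$ that is a polynomial of degree at most $2m-1$ on each component of $\mathbb R\setminus T$. It is *natural* if its pieces on $(-\infty,t_1)$ and $(t_n,\infty)$ have degree less than $m$. The natural splines form the space $N^{2m}(T)$.

It makes no difference whether natural splines are regarded as functions on $\mathbb R$, on $[a,b]$ or on $[t_1,t_n]$. Indeed, since $2m-2\ge m-1$, the outer pieces are the Taylor polynomials of degree $m-1$ at $t_1$ and $t_n$, and these are determined by the restriction to $[t_1,t_n]$.

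For the basis $\varphi=(\varphi_1,\dots,\varphi_n)^T$ of the next section and $0\le\lambda<\infty$, put

$$X=(\varphi_j(t_i))_{i,j=1}^n,\qquad B=\int_a^b\varphi^{(m)}(t)\varphi^{(m)}(t)^T\,dt,\qquad M_\lambda(T)=X^TX+\lambda B. \tag{2.1}$$

The integrand vanishes outside $[t_1,t_n]$, so $B$ depends only on $T$. We write $\varphi(t,T)$, $X(T)$ and so on when the design varies. Following DMP, a design of $n$ distinct points is called *$D$-optimal* if it maximizes $\det M_\lambda(T)$, and *$G$-optimal* if it minimizes

$$\max_{t\in[a,b]}\varphi(t,T)^TM_\lambda(T)^{-1}\varphi(t,T). \tag{2.2}$$

In their notation $\lambda=\sigma^2/\rho^2$, where $\sigma^2$ is the error variance and $\rho^2$ bounds the integral in (1.2).

# 3 The basis theorem

Let

$$F=(t_i^{\,j-1})_{i,j=1}^n,\qquad \Delta=\det F=\prod_{i<j}(t_j-t_i),\qquad \psi(t)=\big((t-t_1)_+^{2m-1},\dots,(t-t_n)_+^{2m-1}\big)^T,$$

and let $d_i=\Delta\,(F^T)^{-1}e_{m+i}$ for $i=1,\dots,n-m$, where $e_1,\dots,e_n$ is the standard basis of $\mathbb R^n$.

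**Theorem 3.1** (DMP). *For $n\ge m\ge 1$ and $t_1<\dots<t_n$, a basis of $N^{2m}(T)$ is given by*

$$\varphi_k(t)=t^{k-1}\quad(k=1,\dots,m),\qquad \varphi_{m+i}(t)=d_i^T\psi(t)\quad(i=1,\dots,n-m).$$

**Proof.** Put $h=(h_0,\dots,h_{n-1})^T=F^{-1}\psi$, so that $\varphi_{m+i}=\Delta h_{m+i-1}$. Let $L$ be the space of splines whose piece on $(-\infty,t_1)$ has degree less than $m$. The two pieces of a spline that meet at $t_j$ have equal derivatives there up to order $2m-2$, so they differ by a unique constant multiple of $(t-t_j)^{2m-1}$. Hence $1,\dots,t^{m-1}$ and the components of $\psi$ form a basis of $L$, and so do

$$1,\dots,t^{m-1},\ h_0,\dots,h_{n-1}. \tag{3.1}$$

For $t>t_n$, differentiating $Fh=\psi$ $m$ times gives

$$\sum_{k=0}^{n-1}h_k^{(m)}(t)\,x^k=\frac{(2m-1)!}{(m-1)!}\,(t-x)^{m-1} \tag{3.2}$$

at $x=t_1,\dots,t_n$. Both sides have degree less than $n$ in $x$, so their coefficients agree. Thus, on $(t_n,\infty)$, the $m$th derivatives of $h_0,\dots,h_{m-1}$ are nonzero multiples of $t^{m-1},\dots,1$ respectively, and those of all other functions in (3.1) vanish. Since $N^{2m}(T)$ consists of the $g\in L$ with $g^{(m)}=0$ on $(t_n,\infty)$, deleting $h_0,\dots,h_{m-1}$ from (3.1) leaves a basis of $N^{2m}(T)$. $\Box$

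By Section 2, the restrictions of these functions to $[a,b]$ or to $[t_1,t_n]$ are also a basis, so the theorem is proved in full.

The original proof yields in addition that $X$ is nonsingular, which makes (2.2) meaningful. This fact is classical [see Schoenberg (1964) and de Boor and Lynch (1966)]. It follows from Theorem 3.1, together with the value of the determinant, by the familiar Peano kernel argument. Put $\kappa=(-1)^m(2m-1)!$ and write

$$B=\begin{pmatrix}0&0\\0&V\end{pmatrix},\qquad V=\Big(\int_a^b\varphi_{m+i}^{(m)}(t)\,\varphi_{m+j}^{(m)}(t)\,dt\Big)_{i,j=1}^{n-m}.$$

**Proposition 3.2.** *For $n>m$ the matrix $V$ is positive definite, and*

$$\det X=\kappa^{m-n}\,\Delta^{m+1-n}\det V\ne0. \tag{3.3}$$

**Proof.** If $v^TVv=0$, then $\sum_i v_i\varphi_{m+i}$ is a polynomial of degree less than $m$ on $[a,b]$, and Theorem 3.1 gives $v=0$.

For a function $f$ write $f_T=(f(t_1),\dots,f(t_n))^T$. If $f$ is a natural spline, then $f^{(m-1)}$ is absolutely continuous, and Taylor's formula at $b$ reads

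$$f(x)=p(x)+\frac{(-1)^m}{(m-1)!}\int_x^b(t-x)^{m-1}f^{(m)}(t)\,dt,\qquad \deg p<m.$$

Evaluating at the knots and multiplying by $F^{-1}$, we get

$$F^{-1}f_T=F^{-1}p_T+\frac1\kappa\int_a^b h^{(m)}(t)f^{(m)}(t)\,dt.$$

Here $F^{-1}p_T$ is the coefficient vector of $p$, whose last $n-m$ entries are zero. Taking $f=\varphi_1,\dots,\varphi_n$ therefore gives

$$F^{-1}X=\begin{pmatrix}I_m&*\\0&(\kappa\Delta)^{-1}V\end{pmatrix},$$

and (3.3) follows. $\Box$

Formula (3.8) of DMP has the opposite signs in the two exponents. This does not affect their conclusion that $\det X\neq0$. Example 5.1 provides a numerical check.

# 4 Consequences for $D$- and $G$-optimal designs

In this section $n>m$ and $0\le\lambda<\infty$. The equation $Fh=\psi$ says that

$$P(t,x;T)=\sum_{k=0}^{n-1}h_k(t,T)\,x^k$$

is the polynomial in $x$ that interpolates $(t-x)_+^{2m-1}$ on $T$. This makes it easy to see how the basis behaves under affine maps. The applications to designs then follow the plan of Section 4 of DMP.

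**Lemma 4.1.** *Let $\bar T=cT+d$, arranged in increasing order, where either $c>0$ or $(c,d)=(-1,0)$. There is a matrix $S$ such that*

$$\varphi(ct+d,\bar T)=S\varphi(t,T),\qquad M_{|c|^{2m-1}\lambda}(\bar T)=SM_\lambda(T)S^T. \tag{4.1}$$

*Moreover $|\det S|=|c|^\gamma$, where $\gamma\ge(2m-1)(n-m)$ depends only on $m$ and $n$.*

**Proof.** Let $c>0$. Uniqueness of the interpolating polynomial gives

$$P(ct+d,x;\bar T)=c^{2m-1}P\big(t,(x-d)/c;T\big).$$

Hence $h_k(ct+d,\bar T)$ equals $c^{2m-1-k}h_k(t,T)$ plus a combination of the $h_l(t,T)$ with $l>k$. Also $\Delta(\bar T)=c^s\Delta(T)$ with $s=n(n-1)/2\ge n-1$. The first identity therefore holds with a block diagonal matrix $S$. Its two blocks are triangular, with diagonal entries $c^k$ for $0\le k<m$ and $c^{s+2m-1-k}$ for $m\le k<n$. Each of the last $n-m$ exponents is at least $2m-1$.

For the reflection, the identity $(-u)_+^{2m-1}=u_+^{2m-1}-u^{2m-1}$ gives

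$$(-1)^kh_k(-t,-T)=h_k(t,T)-r_k(t),$$

where $r_k$ is the polynomial that equals $h_k(\cdot,T)$ on $(t_n,\infty)$. By Theorem 3.1, $\deg r_k<m$ for $k\ge m$. Since $\Delta(-T)=\Delta(T)$, the first identity holds with a triangular $S$ whose diagonal entries are $\pm1$.

In both cases $X(\bar T)$ equals $X(T)S^T$ up to the order of the rows, and a substitution in the integral gives $B(\bar T)=|c|^{1-2m}SB(T)S^T$. This proves the second identity. $\Box$

**Theorem 4.2.** *Let $n>m$ and $0\le\lambda<\infty$.*

*(i) Put $c=(b-a)/2$ and $d=(a+b)/2$. A design $T$ is $D$- ($G$-) optimal on $[-1,1]$ for the parameter $\lambda$ if and only if $cT+d$ is $D$- ($G$-) optimal on $[a,b]$ for the parameter $c^{2m-1}\lambda$.*

*(ii) Every $D$-optimal design on $[-1,1]$ has $t_1=-1$ and $t_n=1$.*

*(iii) A unique $D$- ($G$-) optimal design on $[-1,1]$ satisfies $T=-T$.*

**Proof.** By Lemma 4.1, the map in (i) multiplies the $D$-criterion by the constant $c^{2\gamma}$ and preserves (2.2). Reflection preserves both criteria. This gives (i) and (iii).

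For (ii), let $\nu_1,\dots,\nu_{n-m}>0$ be the nonzero eigenvalues of $K=(X^T)^{-1}BX^{-1}$. Then

$$\det M_\lambda(T)=(\det X)^2\prod_{i=1}^{n-m}(1+\lambda\nu_i),$$

so $\det M_{q\lambda}(T)\ge q^{n-m}\det M_\lambda(T)$ for $0<q\le1$. If $t_n-t_1<2$, map $[t_1,t_n]$ affinely onto $[-1,1]$ with slope $c>1$, and take $q=c^{1-2m}$. The image $\bar T$ satisfies

$$\det M_\lambda(\bar T)=c^{2\gamma}\det M_{q\lambda}(T)\ge c^{\gamma}\det M_\lambda(T)>\det M_\lambda(T).\qquad\Box$$

Parts (ii) and (iii) are Theorem 4.2(i) and (iii) of DMP. Part (i) is their Theorem 4.1 with a corrected constant: the roughness bound on $[a,b]$ is $c^{1-2m}\rho^2$ in place of $c\rho^2$, because each $m$th derivative contributes a factor $c^{-m}$. Their Theorem 4.2(ii) is discussed in Example 5.2. The next result is their Theorem 4.6.

**Theorem 4.3** (DMP). *Let $m=1$, $n\ge2$ and $\lambda=0$. There is exactly one $D$-optimal design on $[-1,1]$. It is symmetric, contains $\pm1$, and maximizes*

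$$|\det X|=\Delta^{n-2}\prod_{i=2}^n(t_i-t_{i-1}). \tag{4.2}$$

**Proof.** The first row of $X$ is $(1,0,\dots,0)$, and $(t-t_n)_+$ vanishes at every knot. Hence $\det X=\Delta^{n-1}\det R\,\det C$, where $R=((t_{i+1}-t_j)_+)_{i,j=1}^{n-1}$ is triangular and $C$ is $F^{-1}$ without its first row and last column. Cramer's rule applied to $F^{-1}$ gives $|\det C|=F_{n1}/\Delta=1/\Delta$. This proves (4.2).

The right side of (4.2) is continuous on the compact set $-1\le t_1\le\dots\le t_n\le1$ and vanishes exactly when two points coincide. It therefore has a maximizer, and every maximizer has distinct points. By Theorem 4.2(ii), $t_1=-1$ and $t_n=1$. With these points fixed, the logarithm of (4.2) is strictly concave in the gaps $t_i-t_{i-1}$. The maximizer is thus unique, and it is symmetric by Theorem 4.2(iii). $\Box$

# 5 Two examples

**Example 5.1.** Let $m=2$ and $T=\{-1,0,1\}$. Interpolation at these points gives

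$$h_0=t_+^3,\qquad h_1=\tfrac12\big[(t-1)_+^3-(t+1)_+^3\big],\qquad h_2=\tfrac12\big[(t+1)_+^3-2t_+^3+(t-1)_+^3\big].$$

For $t>1$ these functions equal $t^3$, $-3t^2-1$ and $3t$, so the left side of (3.2) is $6t-6x$. Linearity on $(1,\infty)$ removes $h_0$ and $h_1$ and leaves the basis $1$, $t$, $\varphi_3=2h_2$.

The values of $\varphi_3$ at the knots are $0,1,6$, which gives $\det X=4$. On $[-1,1]$ we have $\varphi_3''(t)=6(1-|t|)$, so $V=24$. Since $\kappa=6$, this agrees with (3.3).

**Example 5.2.** Theorem 4.2(ii) of DMP asserts the existence of a $G$-optimal design containing $\pm1$. For designs with distinct points, as in (1.1), this needs a further hypothesis.

Let $m=1$, $n\ge2$ and $\lambda>0$, and put $H=(I+\lambda K)^{-1}$ with $K$ as in the proof of Theorem 4.2. The function maximized in (2.2) is $\ell(t)^TH\ell(t)$, where $\ell=(X^T)^{-1}\varphi$. The vector $\ell$ satisfies $\ell(t_i)=e_i$, is linear between knots, and is constant beyond them. By convexity, (2.2) equals $\max_iH_{ii}$.

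The kernel of $K$ is spanned by $(1,\dots,1)^T$. Thus $H$ has one eigenvalue $1$ and $n-1$ further positive eigenvalues, and $\max_iH_{ii}\ge \operatorname{tr}H/n>1/n$. Replacing $T$ by $\epsilon T$ replaces $K$ by $K/\epsilon$, by the proof of Lemma 4.1. As $\epsilon\downarrow0$, the matrix $H$ tends to the orthogonal projection onto the kernel of $K$, whose entries are all $1/n$. The infimum of (2.2) over designs on $[-1,1]$ is therefore $1/n$, and no design attains it.
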